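# ON RECOVERING A FORECASTER'S LOSS FUNCTION: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Lieli and Stinchcombe that a generic continuous loss function is determined, up to scale, by the forecasts it produces. Two losses with the same forecasts have a well-defined ratio on each pair of outcomes. On a triple of outcomes, subtracting the median ratio reduces the question to a comparison of signs. Genericity follows by adding multiples of square loss and counting the roots of a quadratic. The proof needs only one of the two losses to be generic, and it uses distributions on at most three points. We also show by example that two clauses of the published statement need rewording.

## 1. INTRODUCTION

This paper asks why optimal forecasts reveal the loss function behind them. Lieli and Stinchcombe (2013), henceforth LS, showed that they usually do. Outside a very small set of continuous losses, two losses that always yield the same forecasts are proportional, and a rich enough sequence of forecasting problems separates any two that are not. Their theorem underlies the nonparametric identification of forecasters' preferences, so it is useful to know how little its proof requires.

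The earlier work is quickly described. Morris and Ui (2004) characterize best response equivalence of games by duality, and Alanqary, Baba, Wu, and Bayen (2026) do so through normal fans of polyhedra. Gneiting (2017) shows, by a reduction to three outcomes, that essentially only zero–one loss makes the mode optimal. Lieli, Stinchcombe, and Grolmusz (2019) apply the LS theory to Bregman and generalized piecewise linear losses and give conditions for checking identifiability.

The only proof of the general theorem that we know is the original one. For uniqueness, it classifies the best response diagrams on three outcomes, evaluates two $6\times6$ determinants, and inducts on the number of outcomes. For genericity, it counts dimensions of families of linear subspaces and uses the theorem that a countable union of shy sets is shy.

Our proof replaces these steps with two observations. First, if losses $\ell$ and $m$ give the same forecasts, then $m/\ell$ is symmetric, so it attaches one number to each side of a triangle of outcomes. If $r$ is the *median* of the three numbers, then $m-r\ell$ is zero on one side and has opposite weak signs on the other two. For generic $\ell$, one or two ties then force it to vanish. Second, the condition that a triple be exceptional is a quadratic equation in the loss, and square loss never satisfies it. Each line in the direction of square loss therefore contains only countably many exceptional losses, which gives both kinds of smallness at once.

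Several ingredients are borrowed. The generic set, the reduction to triples, the two-outcome calculation, the device of breaking ties by moving toward a point mass, and the use of continuity of best responses all come from LS. We prove what we use of them. Testing smallness along a line is the probe method of Hunt, Sauer, and Yorke (1992), adapted to convex sets by Anderson and Zame (2001).

Section 2 sets up the forecasting problem. Section 3 explains the two changes of wording and states the theorem, and Section 4 concludes. The Appendixes contain the complete proof, whose main step is Lemma B.2.

## 2. THE FORECASTING ENVIRONMENT

### 2.1. Forecaster Behavior

Outcomes and forecasts lie in a compact set $D\subset\mathbb R$ with at least two points.¹ Let $\mathcal K(D)$ be the class of nonempty compact subsets of $D$. For $F\in\mathcal K(D)$, let $\Delta(F)$ be the set of Borel probabilities on $D$ that give $F$ mass one. Point mass at $y$ is written $\delta_y$, and $p_y$ is the mass that $p$ puts on $y$.

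A continuous function $\ell(x,y)$ gives the loss from forecasting $x$ when $y$ occurs. Put

$$
\ell(x,p)=\int \ell(x,y)\,p(dy),\qquad Br(p\mid F,\ell)=\arg\min_{x\in F}\ell(x,p).
$$

As in LS, a forecaster with beliefs $p$ must report a point in the support of $p$. The observed forecast therefore belongs to $Br(p\mid\ell):=Br(p\mid \operatorname{supp}(p),\ell)$.

### 2.2. The Loss Functions

Let $\mathscr C$ be the space of continuous functions on $D\times D$ that vanish on the diagonal, with the sup norm. Let $\mathscr C_{nbcc}$ consist of those that are strictly positive off the diagonal. These are the canonical losses with "no bias in case of certainty" of LS. One of them is square loss, $s(x,y)=(x-y)^2$.

**DEFINITION 2.1.** *Losses $\ell,m\in\mathscr C_{nbcc}$ are **affine equivalent** if $m=r\ell$ for some $r>0$.² They are **forecast equivalent** if $Br(p\mid\ell)=Br(p\mid m)$ for every $p\in\Delta(D)$.*

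**PROPOSITION 2.1.** *Let $\ell\in\mathscr C_{nbcc}$ and $x\neq y$. On the segment $\Delta(\{x,y\})$, the forecasts $x$ and $y$ have equal expected loss only at*

$$
p^{xy}=\frac{\ell(x,y)\,\delta_x+\ell(y,x)\,\delta_y}{\ell(x,y)+\ell(y,x)}. \tag{1}
$$

*Forecast $x$ is strictly better on the side of $p^{xy}$ containing $\delta_x$, and $y$ is strictly better on the other side.*

**Proof.** On this segment, $\ell(x,p)-\ell(y,p)=p_y\ell(x,y)-p_x\ell(y,x)$. ■

## 3. NONPARAMETRIC IDENTIFICATION

### 3.1. Definitions and Examples

The next two definitions are those of LS.

**DEFINITION 3.1.** *A model $\mathscr L\subset\mathscr C_{nbcc}$ is **identified under** a sequence $\{p_t\}$ in $\Delta(D)$ if the following holds for every $\ell\in\mathscr L$ and every choice of forecasts $f_t\in Br(p_t\mid\ell)$: any $m\in\mathscr L$ with $f_t\in Br(p_t\mid m)$ for all $t$ is affine equivalent to $\ell$.*

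**DEFINITION 3.2.** *A loss $\ell\in\mathscr C_{nbcc}$ has a **boundary problem** at a three-point set $T\subset D$ if $Br(p\mid T,\ell)=T$ for some $p\in\Delta(T)$ that gives one point of $T$ no mass. The set $\mathscr G$ consists of the $\ell\in\mathscr C_{nbcc}$ for which some dense $D'\subset D$ contains no three-point set with a boundary problem.*

Two clauses of Theorem 1 of LS need attention before it can be proved. Its part (ii) says that inequivalent members of $\mathscr G$ have disjoint best responses on a dense subset of a nonempty open set $\mathcal P\subset\Delta(D)$. The proof in LS produces a set that is open in $\Delta(F)$ for some compact $F\subset D$. This is the right reading, because the claim is false if $\mathcal P$ must be open in $\Delta(D)$.

**Example 3.1**

Let $D=\{-1,0,1\}$ or $D=[-1,1]$. Put $w(x)=1$ for $x\le0$ and $w(x)=2$ for $x>0$, and define³

$$
m(x,y)=w(x)(x^2-2xy)+w(y)y^2 .
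$$

This function is continuous. It equals $w(x)(x-y)^2$ when $w(x)=w(y)$, and otherwise it is positive because $xy\le 0$. So $m\in\mathscr C_{nbcc}$, and $m$ is not a multiple of $s$.

If $p$ has mean $\mu$, a forecaster with loss $s$ minimizes $g(x)=x^2-2\mu x$, and one with loss $m$ minimizes $w(x)g(x)$. Both functions strictly decrease to the left of $\mu$ and strictly increase to the right. Neither admits a three-way tie, so $s,m\in\mathscr G$.

The two functions have the same sign, and $w$ is constant on $\{g<0\}$, the open interval between $0$ and $2\mu$. Hence $Br(p\mid s)=Br(p\mid m)$ whenever $g\le0$ somewhere on $\operatorname{supp}(p)$.

- For $D=\{-1,0,1\}$, this holds on the open dense set where $p_0>0$.
- For $D=[-1,1]$, it holds whenever $p$ gives positive mass to the open interval between $0$ and $2\mu$. This condition is open, by the portmanteau theorem and continuity of the mean. It is met by the dense set of full-support $p$ with $\mu\ne0$.

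In both cases the set on which the forecasts differ is nowhere dense in $\Delta(D)$.

Part (iii) of the LS theorem assumes that the pairs $(p_t,\operatorname{supp}(p_t))$ are dense in $\Delta(D)\times\mathcal K(D)$. Taken literally, this cannot happen.

**Example 3.2**

The continuous function $(p,F)\mapsto\int \operatorname{dist}(y,F)\,p(dy)$ vanishes at every pair $(p,\operatorname{supp}(p))$. It is positive at $(\delta_x,\{y\})$ when $x\neq y$.

The natural repair is to require denseness among the pairs with $p\in\Delta(F)$. We require still less, namely that the sequence approximate each pair in

$$
\mathcal S_3=\{(p,F): F\in\mathcal K(D),\ \#F\le3,\ p\in\Delta(F)\}.
$$

Such sequences exist, because $\mathcal S_3$ is a separable metric space in which the pairs with $\operatorname{supp}(p)=F$ are dense.

### 3.2. Generic Identification

A set is **totally small** if it is both Baire small and relatively shy. Appendix C recalls these notions.

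**THEOREM 1.**

*(i) $\mathscr C_{nbcc}\setminus\mathscr G$ is totally small in $\mathscr C_{nbcc}$.*

*(ii) Losses $\ell\in\mathscr G$ and $m\in\mathscr C_{nbcc}$ are affine equivalent if and only if they are forecast equivalent. If they are not affine equivalent, there are a set $F\subset D$ with at most three points and a nonempty open subset $\mathcal P$ of $\Delta(F)$ such that $Br(p\mid\ell)\cap Br(p\mid m)=\varnothing$ for every $p\in\mathcal P$.*

*(iii) Suppose that the closure of $\{(p_t,\operatorname{supp}(p_t))\}$ in $\Delta(D)\times\mathcal K(D)$ contains $\mathcal S_3$. If $\ell\in\mathscr G$ and $m\in\mathscr C_{nbcc}$ are not affine equivalent, then $Br(p_t\mid\ell)\cap Br(p_t\mid m)=\varnothing$ for some $t$. In particular, $\mathscr G$ is identified under $\{p_t\}$.*

This contains Theorem 1 of LS, with openness understood as in their proof. It is stronger in three respects.

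1. The forecasts differ on all of $\mathcal P$, and three outcomes suffice.
2. The hypothesis of part (iii) follows from the printed one and also from its natural repair.
3. The rival loss $m$ is arbitrary. This matters even when $m\in\mathscr G$, because the dense sets that Definition 3.2 supplies for $\ell$ and $m$ may be disjoint. The last step of the uniqueness proof in LS uses one dense set for both, whereas we use only the one for $\ell$.

The proof runs as follows. The pairs $(p,F)$ at which two losses have no common optimal forecast form an open set (Lemma B.1). For $\ell\in\mathscr G$ and $m$ not proportional to $\ell$, that set meets $\mathcal S_3$ (Lemma B.2). Parts (ii) and (iii) follow at once. Part (i) follows from the quadratic in Lemma C.1.

## 4. CONCLUSION

Generic recovery of a loss function rests on ties. A tie on two outcomes makes the ratio of two forecast equivalent losses symmetric. On three outcomes, the absence of a boundary problem supplies one or two further ties, which equate the extreme ratios to the median. Boundary problems are rare because, on any given triple, adding a small positive multiple of square loss removes them.

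## NOTES

1. If $D$ is a single point, there is only one loss and the theorem is trivial.
2. LS allow $m(x,y)=r\ell(x,y)+g(y)$. For losses in $\mathscr C$, setting $x=y$ gives $g=0$.
3. This is the Bregman loss generated by $w(x)x^2$. Lieli et al. (2019) show that Bregman losses, which all yield the mean as the unrestricted forecast, are separated by the support restriction. Example 3.4 of LS also exhibits generic losses that agree on all full-support distributions.

## APPENDIX A: Notation and Topologies

1. $\Delta(D)$ carries the topology of weak convergence. For finite $F$, $\Delta(F)$ is an ordinary simplex.
2. $\mathcal K(D)$ carries the Hausdorff metric. If $F_n\to F$, then $F$ is exactly the set of limits of convergent sequences $x_n\in F_n$.
3. For $\ell\in\mathscr C$, expected loss $\ell(x,p)$ is affine in $p$. It is jointly continuous, because $\ell$ is uniformly continuous and
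$$
|\ell(x_n,p_n)-\ell(x,p)|\le\sup_y|\ell(x_n,y)-\ell(x,y)|+|\ell(x,p_n)-\ell(x,p)|.
$$
4. The **disagreement set** of $\ell$ and $m$ is
$$
U(\ell,m)=\{(p,F)\in\Delta(D)\times\mathcal K(D): Br(p\mid F,\ell)\cap Br(p\mid F,m)=\varnothing\}.
$$

## APPENDIX B: Auxiliary Results

**LEMMA B.1.** *For $\ell,m\in\mathscr C_{nbcc}$, the set $U(\ell,m)$ is open.*

**Proof.** Let $(p_n,F_n)\to(p,F)$, with $x_n$ optimal for both losses at $(p_n,F_n)$. Pass to a subsequence along which $x_n\to x\in F$. Given $z\in F$, choose $z_n\in F_n$ with $z_n\to z$. Taking limits in $\ell(x_n,p_n)\le\ell(z_n,p_n)$ gives $\ell(x,p)\le\ell(z,p)$, and likewise for $m$. So $x$ is optimal for both losses at $(p,F)$. ■

**LEMMA B.2.** *If $\ell\in\mathscr G$ and $m\in\mathscr C_{nbcc}$ have a common optimal forecast at every $(p,F)\in\mathcal S_3$, then $m=r\ell$ for some $r>0$.*

**Proof.**

*Step 1: Ties for $\ell$ are ties for $m$.* Let $(p,F)\in\mathcal S_3$ and $x\in Br(p\mid F,\ell)$. For $0<\epsilon<1$, the only $\ell$-optimal forecast in $F$ at $(1-\epsilon)p+\epsilon\delta_x$ is $x$, so $x$ is $m$-optimal there. Letting $\epsilon\to0$ shows that $x$ is $m$-optimal at $p$. Consequently, for every function $h=m-c\ell$ with $c\in\mathbb R$,

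$$
x,y\in Br(p\mid F,\ell)\ \Longrightarrow\ h(x,p)=h(y,p). \tag{B.1}
$$

*Step 2: Pairs.* For $x\ne y$, put $r_{xy}=m(x,y)/\ell(x,y)>0$. Apply (B.1) with $h=m$, $F=\{x,y\}$, and the distribution $p^{xy}$ in (1). This gives $\ell(y,x)m(x,y)=\ell(x,y)m(y,x)$, that is, $r_{xy}=r_{yx}$.

*Step 3: Triples.* Let $T$ be a three-point set at which $\ell$ has no boundary problem. Label its points $1,2,3$ so that $r_{13}\le r_{12}\le r_{23}$, and let $h=m-r_{12}\ell$. Then $h(i,j)=(r_{ij}-r_{12})\ell(i,j)$ for $i\ne j$, so

$$
h=0\ \text{ on }\{1,2\}\times\{1,2\},\qquad h(1,3)\le0\le h(2,3). \tag{B.2}
$$

Forecasts 1 and 2 tie under $\ell$ at the point $p^{12}$ of the edge $E=\Delta(\{1,2\})$. As there is no boundary problem, forecast 3 is either strictly worse or strictly better there.

*Suppose that 3 is worse.* The line $\{q:\ell(1,q)=\ell(2,q)\}$ crosses $E$ at $p^{12}$, which is not a vertex, and so enters the interior of the triangle $\Delta(T)$. An interior point $q$ of the triangle on this line and close to $p^{12}$ has $q_3>0$ and $Br(q\mid T,\ell)=\{1,2\}$. By (B.1),

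$$
q_3h(1,3)=h(1,q)=h(2,q)=q_3h(2,3).
$$

The signs in (B.2) force $h(1,3)=h(2,3)=0$.

*Suppose that 3 is better.* Forecast 3 beats 1 at $p^{12}$ and loses to it at $\delta_1$, so the two tie at some $q$ strictly between these points. Both beat 2 at $q$, by Proposition 2.1. Hence $h(3,q)=h(1,q)=0$ by (B.1) and (B.2). In the same way, $h(3,q')=h(2,q')=0$ at some $q'$ strictly between $p^{12}$ and $\delta_2$. The affine function $h(3,\cdot)$ has two distinct zeros on $E$, so $h(3,1)=h(3,2)=0$.

In either case, $r_{13}=r_{12}=r_{23}$.

*Step 4: All of $D$.* Let $D'$ be the dense set that Definition 3.2 provides for $\ell$. By Step 3, two pairs in $D'$ that share a point have the same ratio. Disjoint pairs $\{x,y\}$ and $\{u,v\}$ both share a point with $\{y,u\}$. So all pairs in $D'$ have one ratio $r$. Thus $m=r\ell$ on $D'\times D'$, and by continuity on $D\times D$. ■

## APPENDIX C: Smallness and Genericity

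Write $C=\mathscr C_{nbcc}$. The notions below are meant for convex, separable, completely metrizable sets. The set $C$ is convex, and it is the intersection over $k\in\mathbb N$ of the open sets $\{\ell\in\mathscr C:\ell(x,y)>0\text{ whenever }|x-y|\ge1/k\}$. A countable intersection of open subsets of a complete separable metric space is separable and completely metrizable (Kechris, 1995, Thm. 3.11), so $C$ qualifies.

**DEFINITION C.1.** *A set $S\subset C$ is **Baire small** if it is covered by countably many relatively closed subsets of $C$ with empty relative interior.*

*It is **relatively shy** if it lies in a Borel set $Z\subset C$ with the following property. For each $c\in C$, each neighborhood $V$ of $c$, and each $\epsilon>0$, some compactly supported probability $\eta$ on $C$ gives mass one to $V\cap[\epsilon C+(1-\epsilon)c]$ and mass zero to $Z+g$ for every $g\in\mathscr C$.*

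For an ordered triple $\tau=(x,y,z)$ of distinct points of $D$, define a quadratic form on $\mathscr C$ by

$$
Q_\tau(\ell)=\ell(x,y)\ell(z,x)+\ell(y,x)\ell(z,y)-\ell(x,y)\ell(y,x).
$$

Let $Z_\tau=\{\ell\in C:Q_\tau(\ell)=0\}$, a relatively closed subset of $C$.

**LEMMA C.1.** *A loss $\ell\in C$ has a boundary problem at $T$ if and only if $\ell\in Z_\tau$ for some ordering $\tau$ of $T$. For each $g\in\mathscr C$, the line $\{g+ts:t\in\mathbb R\}$ meets $Z_\tau$ in at most two points.*

**Proof.** By Proposition 2.1, a three-way tie with no mass on $z$ can occur only at $p^{xy}$. By (1),

$$
\ell(z,p^{xy})-\ell(x,p^{xy})=\frac{Q_\tau(\ell)}{\ell(x,y)+\ell(y,x)},
$$

which proves the first claim. For the second, $Q_\tau(g+ts)$ is a quadratic polynomial in $t$ with leading coefficient

$$
Q_\tau(s)=2(x-y)^2(z-x)(z-y)\neq0. \qquad ■
$$

## APPENDIX D: Remaining Proofs

**Proof of Theorem 1(i).** Fix a countable dense subset of $D$, and let $Z$ be the union of the sets $Z_\tau$ over its ordered triples of distinct points. By Lemma C.1, the Borel set $Z$ contains $C\setminus\mathscr G$ and meets every line parallel to $s$ in a countable set.

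If $c\in C$, then $c+ts\in C$ for all $t\ge0$, and at most two of these points lie in a given $Z_\tau$. So each $Z_\tau$ has empty relative interior, which gives Baire smallness.

For shyness, let $c$, $V$, and $\epsilon$ be given. Take $\eta$ uniform on the segment $\{c+ts:0\le t\le a\}$, with $a>0$ so small that the segment lies in $V$. The segment also lies in $\epsilon C+(1-\epsilon)c$, because $c+ts=\epsilon(c+ts/\epsilon)+(1-\epsilon)c$. Every translate of $Z$ meets it in a countable set and therefore has $\eta$-mass zero. ■

**Proof of Theorem 1(ii).** Proportional losses have the same minimizers. Suppose that $\ell$ and $m$ are not proportional. By Lemmas B.1 and B.2, $U(\ell,m)$ is open and contains some $(p^*,F)\in\mathcal S_3$. Thus $\{p\in\Delta(F):(p,F)\in U(\ell,m)\}$ is a nonempty open subset of the simplex $\Delta(F)$. Let $\mathcal P$ be its intersection with the open dense set of $p$ having support $F$. Then $\mathcal P$ is nonempty and open, and $Br(p\mid\ell)\cap Br(p\mid m)=\varnothing$ on $\mathcal P$. In particular, $\ell$ and $m$ are not forecast equivalent. ■

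**Proof of Theorem 1(iii).** The open set $U(\ell,m)$ meets $\mathcal S_3$, so it contains $(p_t,\operatorname{supp}(p_t))$ for some $t$. At that date, no forecast that is optimal for $\ell$ is optimal for $m$. ■

**Remark.** Definition C.1 uses Baire smallness in its usual sense, which is also what LS prove. Their wording asks that the set *equal* a countable union of closed sets with empty interior. This holds too, by a standard category argument in the style of Mycielski (1964).

Let $D^{(3)}$ be the open subset of $D^3$ consisting of triples of distinct points. For $\ell\in C$, let $B_\ell=\{\tau\in D^{(3)}:Q_\tau(\ell)=0\}$, which is closed in $D^{(3)}$. We claim that $\ell\in\mathscr G$ if and only if $B_\ell$ has empty interior.

If $\ell\in\mathscr G$, the triples of distinct points of $D'$ are dense in $D^{(3)}$ and avoid $B_\ell$. Conversely, if $B_\ell$ has empty interior, it is nowhere dense in $D^3$. In the compact space $D^{\mathbb N}$, the sequences with $(x_i,x_j,x_k)\in B_\ell$ for given distinct indices then form a nowhere dense set. So do the sequences that miss a given nonempty member of a countable base of $D$. By Baire's theorem, some sequence avoids all of these countably many sets, and its range serves as $D'$.

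It follows that

$$
C\setminus\mathscr G=\bigcup_W\ \bigcap_{\tau\in W}Z_\tau,
$$

where $W$ runs over the nonempty members of a countable base of $D^{(3)}$. Each of the intersections is relatively closed and has empty relative interior.
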